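# A modified proximal point algorithm with isotropic random errors: halving time under an error bound and the critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether random errors can speed up the proximal point algorithm when each resolvent step is followed by a projection onto a moving half-space. Consider maximal monotone inclusions in $\mathbb R^n$, with a fixed proximal parameter and an error bound of condition number $\kappa\ge2$. For $n\ge 2$, the exact algorithm needs order $\kappa^2$ steps in the worst case to halve the distance to the solution set. With the best isotropic errors, we show that the worst-case expected number of steps has order $1$ for $n=1$, $\kappa$ for $n=2,3$, $\kappa^2/\ln\kappa$ for $n=4$, and $\kappa^2$ for $n\ge5$. These orders are attained by uniform noise at every second step, scaled to a bound on the initial distance. The lower bounds allow the error sizes to be chosen adaptively.

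*Keywords:* Proximal point algorithm; Random errors; Half-space projection; Maximal monotone operator; Error bound

## 1. Introduction and preliminaries

Let $M$ be a maximal monotone operator on the Euclidean space $\mathbb R^n$, and suppose that the solution set $S$ of the inclusion

$$0\in M(x) \tag{1.1}$$

is nonempty. We keep the proximal parameter fixed and absorb it into $M$. Write $J=(I+M)^{-1}$ and $F=I-J$.

In 1976, Rockafellar [11] proved that the iteration $x^{k+1}=J(x^k+e^k)$ converges to a solution when the errors $e^k$ are summable. Its speed is usually studied under an error bound. Given $\kappa\ge2$ and $D>0$, let $\mathcal P_n(\kappa,D)$ be the class of pairs $(M,x^0)$ such that $\operatorname{dist}(x^0,S)\le D$ and

$$\operatorname{dist}(y,S)\le\kappa\|v\|\quad\text{whenever } v\in M(y)\text{ and }\operatorname{dist}(y,S)\le D. \tag{1.2}$$

On this class, exact steps satisfy

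$$\operatorname{dist}(x^{k+1},S)^2\le(1-\gamma)\operatorname{dist}(x^k,S)^2,\qquad \gamma=\frac1{1+\kappa^2} \tag{1.3}$$

(see [11,9]). Hence the *halving time*

$$T=\min\{k:\operatorname{dist}(x^k,S)\le D/2\}$$

of the exact algorithm is at most $\lceil\tau\rceil$, where $\tau=\ln4/\ln(1+\kappa^{-2})$ has order $\kappa^2$. Tao and Yuan [14] showed that a planar rotation attains (1.3), and Gu and Yang [5] found the optimal factor for every relaxation parameter in $(0,2)$.

In 1999, Solodov and Svaiter [13] admitted a fixed relative error by using the update

$$y^k=J(x^k+e^k),\qquad x^{k+1}=P_{K_k}(x^k),\qquad K_k=\{z:\langle x^k+e^k-y^k,z-y^k\rangle\le0\}. \tag{1.4}$$

When $e^k=0$, this is the exact step $x^{k+1}=J(x^k)$.

In 2012, Zhang [15] studied the family

$$x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}\big(x^k-\rho_k(x^k-y^k)\big),$$

which gives (1.4) for $\beta_k=1$ and $\rho_k=0$. By Theorem 2.3 of [15], the iteration (1.4) converges as soon as $e^k\to0$. Neither summability nor a relative error test is needed, so the errors may be much larger than the exact steps. This suggests a question: *can such errors be useful, even when their directions are purely random?*

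Later work on random or nonsummable errors [2,4,8] gives conditions under which convergence, or approximate convergence, survives them. Combettes and Madariaga [3] give a general convergence theory for projections onto random half-spaces. Acceleration is known for perturbations designed from past iterates, as in Kim [7] and Sadeghi, Banert and Giselsson [12]. In particular, the method of [7] halves the distance in $O(\kappa)$ steps in every dimension. Our question concerns the memoryless iteration (1.4), with errors whose directions carry no information about $M$. We know of no earlier result in which such errors improve the worst-case order $\kappa^2$.

We answer the question for the halving time in every dimension. Put

$$\varphi_1(\kappa)=1,\qquad \varphi_2(\kappa)=\varphi_3(\kappa)=\kappa,\qquad \varphi_4(\kappa)=\frac{\kappa^2}{\ln\kappa},\qquad \varphi_n(\kappa)=\kappa^2\quad(n\ge5).$$

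Theorem 2.1 gives one error law, independent of $M$ and $\kappa$, for which $\mathbb ET=O(\varphi_n(\kappa))$ on all of $\mathcal P_n(\kappa,D)$. No linearity or smoothness of $M$ is assumed. Theorem 2.2 shows that no isotropic errors achieve a better worst-case order. Theorem 2.3 shows that, as $n\to\infty$, they cannot even improve the leading constant of the exact algorithm.

The threshold arises as follows. Where exact steps are slow, monotonicity forces a two-dimensional family of errors whose half-spaces lie far from $x^k$. Thickening this family by $s$ yields steps of length about $1/(\kappa s)$ with probability about $s^{n-2}$. The resulting mean square step involves $\kappa^{-2}\int s^{n-5}\,ds$, and this integral diverges at $0$ exactly when $n\le4$.

We shall use three standard facts (see [1]).

1. If $X$ is closed and convex and $p\in X$, then $\|P_X(x)-p\|^2\le\|x-p\|^2-\|P_X(x)-x\|^2$.
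2. The maps $J$ and $F$ are monotone and nonexpansive on $\mathbb R^n$. Moreover, $F(z)\in M(J(z))$ and $F^{-1}(0)=S$.
3. If $G$ is a continuous vector field on a closed Euclidean ball $B$ with centre $a$, then $G(b)=-\mu(b-a)$ for some $b\in B$ and $\mu\ge0$, with $\mu=0$ if $b$ is interior. This case of the Hartman–Stampacchia theorem [6] follows by applying Brouwer's theorem to $P_B\circ(I-G)$.

**Definition 1.1.** The errors are *isotropic* if $e^k=\sigma_k\theta^k$ and there is a filtration $\{\mathcal F_k\}$ such that

(i) $\sigma_k\ge0$ is $\mathcal F_k$-measurable;

(ii) $\theta^k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and uniform on the unit sphere.

This covers zero errors, spherical Gaussian errors and errors uniform in a centred ball. The sizes $\sigma_k$ may depend on the whole past and on $M$.

Below, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

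## 2. Algorithm and convergence

We first state the iteration and its one-step estimates, and then bound the halving time from both sides.

**Algorithm 2.1.**

*Step 0.* Take $x^0\in\mathbb R^n$ and $k=0$.

*Step 1.* Draw $e^k$, and compute $y^k=J(x^k+e^k)$ and $v^k=x^k+e^k-y^k$.

*Step 2.* Put $K_k=\{z:\langle v^k,z-y^k\rangle\le0\}$ and $x^{k+1}=P_{K_k}(x^k)$. Increase $k$ by one and return to Step 1.

For $z=x+e$ and $v=F(z)$, the length of the step from $x$ is

$$d(x,e)=\Big(\|v\|+\frac{\langle v,x-z\rangle}{\|v\|}\Big)_+, \tag{2.1}$$

with $d(x,e)=0$ if $v=0$. Since $F$ and $J$ are nonexpansive,

$$d(x,e)\ge\|F(x)\|-2\|e\|,\qquad \|x-J(x+e)\|\le\|F(x)\|+\|e\|. \tag{2.2}$$

Write $d_k=d(x^k,e^k)$ and $\delta_k=\operatorname{dist}(x^k,S)$. Monotonicity gives $S\subset K_k$ for every error, so

$$\delta_{k+1}^2\le\delta_k^2-d_k^2,\qquad \sum_{k\ge0}d_k^2\le D^2. \tag{2.3}$$

Replacing $M$ by $D^{-1}M(D\,\cdot)$, we assume $D=1$ in the proofs of the three theorems.

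**Theorem 2.1.** *Let $\kappa\ge2$ and $(M,x^0)\in\mathcal P_n(\kappa,D)$. Suppose that, in Algorithm 2.1,*

(i) *$e^k=0$ for even $k$;*

(ii) *the errors with odd $k$ are independent and uniform in the ball $\{\|e\|\le D/100\}$.*

*Then $\mathbb ET\le C_0\,\varphi_n(\kappa)$, where $C_0$ is an absolute constant.*

**Proof.** By (1.3) and (2.3), we always have $T\le2\lceil\tau\rceil$. This settles $n\ge5$, so let $n\le4$. Put $\eta=1/100$. The argument has five steps.

*Step 1. We classify the points $x$ with $1/2<\operatorname{dist}(x,S)\le1$.*

When considering such a point, we place the origin at $P_S(x)$. The ball of radius $1/10$ about $x$ contains no zero of $F$. By fact 3, there are a unit vector $u$ and $r>0$ such that

$$b=x-u/10,\qquad F(b)=ru.$$

Monotonicity of $F$ at the pairs $x,b$ and $b,0$ gives

$$r\le\|F(x)\|,\qquad \langle u,b\rangle\ge0. \tag{2.4}$$

In particular, $\|b\|\le\|x\|\le1$. The point $\bar b=J(b)=b-ru$ satisfies $ru\in M(\bar b)$ and $\|\bar b\|\le1$. If $\operatorname{dist}(\bar b,S)\ge1/4$, then (1.2) gives $r\ge1/(4\kappa)$. Otherwise $r>1/2-1/10-1/4>1/8$. In both cases,

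$$r\ge\frac1{4\kappa}. \tag{2.5}$$

Write $x=au+x'$ with $x'\perp u$. Call $x$ *radial* if $\|x'\|\le1/10$, and *oblique* otherwise.

*Step 2. Put $L=2\lceil4\kappa\rceil$. We claim that if $k<T$ and $x^k$ is radial, then every realization of the errors satisfies*

$$\delta_{k+L}^2\le\delta_k^2-\eta^2. \tag{2.6}$$

Use the notation of Step 1 with $x=x^k$. If $\|F(x^i)\|\ge3\eta$ for some $i\in[k,k+L)$, then $d_i\ge\eta$ by (2.2), and (2.6) follows. Otherwise, (2.2) and (2.4) give

$$\|x^i-y^i\|\le4\eta\quad(k\le i<k+L),\qquad \ell:=\|x^k-\bar b\|=0.1+r\in[0.1,\,0.13].$$

Suppose that $\langle u,x^i-\bar b\rangle>\ell/2$ for an index $i$ in this range. Then $\langle u,y^i-\bar b\rangle\ge\eta$, and monotonicity of $M$ yields

$$\langle v^i,y^i-\bar b\rangle\ge\langle ru,y^i-\bar b\rangle\ge r\eta.$$

Thus $\bar b\in K_i$, and so $\|x^{i+1}-\bar b\|\le\|x^i-\bar b\|$. If $i$ is even, then $x^{i+1}=y^i=x^i-v^i$, which gives the stronger estimate

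$$\|x^{i+1}-\bar b\|^2\le\|x^i-\bar b\|^2-2r\eta.$$

The range contains $\lceil4\kappa\rceil$ even indices, whereas $\ell^2/(2r\eta)<4\kappa$ by (2.5). Hence there is a first $j\in[k,k+L)$ with $\langle u,x^j-\bar b\rangle\le\ell/2$, and this index satisfies $\|x^j-\bar b\|\le\ell$.

By (2.4) we have $a>0$, so $a\ge(1/4-1/100)^{1/2}>0.48$. Expanding about $\bar b=(a-\ell)u+x'$, we obtain

$$\begin{aligned}\|x^j\|^2&\le(a-\ell)^2+\|x'\|^2+(a-\ell)\ell+0.2\,\ell+\ell^2\\&=\delta_k^2-\ell(a-\ell-0.2)\le\delta_k^2-0.015.\end{aligned}$$

Since $\delta_{k+L}\le\|x^j\|$, this proves (2.6).

*Step 3. We give a sufficient condition for a long step from an oblique point $x$.*

Let $V$ be the plane spanned by $x$ and $u$. Put $\alpha=10^{-3}$ and

$$Q=\{x-a_1x-a_2(x-b):a_1,a_2\in[\alpha,2\alpha]\}\subset V.$$

The vectors $x$ and $x-b$ span a parallelogram of area $\|x'\|/10\ge1/100$. So $Q$ has area at least $\alpha^2/100$. Also, $\|q-x\|\le\eta/4$ for all $q\in Q$.

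Fix $q\in Q$, and write $q=a_0x+a_2b$ with $a_0=1-a_1-a_2$. The vectors $q$ and $q-b$ have norm at most $1$ and span a parallelogram of area $a_0\|x'\|/10\ge1/200$. Therefore

$$\|P_Vv\|\le200\big(|\langle v,q\rangle|+|\langle v,q-b\rangle|\big)\qquad(v\in\mathbb R^n). \tag{2.7}$$

For $\zeta\in V^\perp$, put

$$z=q+\zeta,\qquad v=F(z),\qquad G(\zeta)=P_{V^\perp}v,\qquad \omega=\langle G(\zeta),\zeta\rangle.$$

Let $0<s\le s_1:=10^{-3}\kappa^{-1/2}$. We claim that the conditions

$$\omega\le2s^2,\qquad \|G(\zeta)\|\le2s+12|\omega|/\eta \tag{2.8}$$

imply

$$d(x,z-x)\ge\frac{c}{1+\kappa s}. \tag{2.9}$$

Indeed, monotonicity of $F$ and (2.5) give

$$W_1:=\langle v,z\rangle\ge0,\qquad W_2:=\langle v,z-b\rangle\ge r\langle u,q-b\rangle\ge\frac r{20}\ge\frac1{80\kappa}.$$

In particular, $v\ne0$. Put $W=W_1+W_2$, and note that $\omega\le2s_1^2\le\alpha W/2$. From the identity $a_0(x-z)=a_1z+a_2(z-b)-\zeta$, we get

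$$a_0\langle v,x-z\rangle=a_1W_1+a_2W_2-\omega\ge\alpha W-\omega\ge\tfrac13(\alpha W+|\omega|).$$

On the other hand, (2.7) and (2.8) give

$$\|v\|\le200(W+2|\omega|)+\|G(\zeta)\|\le C(W+|\omega|+s).$$

Now (2.9) follows from (2.1) and $W\ge1/(80\kappa)$.

*Step 4. We prove that, if $x$ is oblique and $e$ is uniform in $\{\|e\|\le\eta\}$, then*

$$\mathbb E\,d(x,e)^2\ge c_0/\varphi_n(\kappa) \tag{2.10}$$

*for an absolute constant $c_0>0$.*

For $n=2$ we have $V^\perp=\{0\}$, so (2.8) holds for every $s$. Thus $d(x,e)\ge c$ whenever $x+e\in Q$, and (2.10) follows.

Let $n\in\{3,4\}$, and fix $q\in Q$ and $s\in(0,s_1]$. Let $\Pi_s$ be the projection onto the centred ball of radius $s$ in $V^\perp$. Apply fact 3 to $G+\Pi_s$ on the centred ball of radius $\eta/4>s$ in $V^\perp$. This gives $\zeta_0$ and $\mu\ge0$ such that

$$G(\zeta_0)=-\Pi_s(\zeta_0)-\mu\zeta_0,\qquad \|\zeta_0\|\le\eta/4,$$

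with $\mu=0$ unless $\|\zeta_0\|=\eta/4$. We check (2.8) for every $\zeta\in V^\perp$ with $\|\zeta-\zeta_0\|\le s/4$. For these points, $\|G(\zeta)-G(\zeta_0)\|\le s/4$.

If $\|\zeta_0\|<s$, then $G(\zeta_0)=-\zeta_0$. Both $\|\zeta\|$ and $\|G(\zeta)\|$ are then at most $5s/4$, which gives (2.8).

If $\|\zeta_0\|\ge s$, then $G(\zeta_0)$ is a negative multiple of $\zeta_0$, with norm $g=s+\mu\|\zeta_0\|\ge s$. Hence

$$\omega\le-g\|\zeta_0\|+\frac s4(g+\|\zeta_0\|)+\frac{s^2}{16}\le-\frac7{16}g\|\zeta_0\|,\qquad \|G(\zeta)\|\le\frac54g.$$

Either $g=s$, or $\|\zeta_0\|=\eta/4$ and so $5g/4\le12|\omega|/\eta$. Thus (2.8) holds again.

All the points $z=q+\zeta$ just considered lie within $\eta$ of $x$. Integrating over $q\in Q$ by Fubini's theorem, we conclude that

$$\mathbb P\Big(d(x,e)\ge\frac c{1+\kappa s}\Big)\ge c\,s^{n-2}\qquad(0<s\le s_1). \tag{2.11}$$

Put $s_0=10^{-3}/\kappa$. For $n=3$, taking $s=s_0$ in (2.11) gives (2.10). For $n=4$, (2.11) gives an absolute constant $c_1>0$ such that $\mathbb P(d(x,e)\ge c_1/(\kappa s))\ge cs^2$ for $s\in[s_0,s_1]$. Substituting $t=c_1/(\kappa s)$, we obtain

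$$\mathbb E\,d(x,e)^2=\int_0^\infty2t\,\mathbb P(d(x,e)\ge t)\,dt\ge\frac c{\kappa^2}\int_{s_0}^{s_1}\frac{ds}s=\frac{c\ln\kappa}{2\kappa^2}.$$

For $n=1$, (2.10) holds at *every* point with $\operatorname{dist}(x,S)>1/2$. Indeed, with probability $1/4$ the error points towards $S$ and has size at least $\eta/2$. In that event $F(x+e)$ has the sign of $-e$, and (2.1) gives $d(x,e)\ge\eta/2$.

*Step 5. We count the iterations.*

Let $N_1$ be the number of odd $k<T$ for which (2.10) holds at $x=x^k$. Let $N_2$ be the number of the other odd $k<T$. Since $e^k$ is independent of the past, (2.3) gives

$$\frac{c_0}{\varphi_n(\kappa)}\,\mathbb EN_1\le\mathbb E\sum_kd_k^2\le1.$$

If $n=1$, then $N_2=0$. If $2\le n\le4$, every iterate counted by $N_2$ is radial, so (2.6) yields

$$\eta^2N_2\le\sum_{k\ge0}(\delta_k^2-\delta_{k+L}^2)\le L\le C\varphi_n(\kappa).$$

Finally, $T\le2(N_1+N_2)+1$, and the theorem follows. $\square$

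**Remark 2.1.** The proof needs (1.2) only where $D/4\le\operatorname{dist}(y,S)\le D$. If $S$ is bounded, this restricted condition always holds for some $\kappa$, by compactness and the closedness of the graph of $M$.

**Remark 2.2.** The projection is responsible for the gain in mean square. Suppose that it is omitted, so that $x^{k+1}=y^k$; this is the case $\rho_k=\beta_k=1$ of [15]. Take $M(p)=ip/\kappa$ on $\mathbb C=\mathbb R^2$, with $\|x^0\|=D$ and the errors of Theorem 2.1. Then $\mathbb Ex^k=J^kx^0$, so $\mathbb E\delta_k^2\ge(1-\gamma)^kD^2$. With the projection, Theorem 2.1 and Markov's inequality give $\mathbb E\delta_k^2\le D^2/2$ for all $k\ge4C_0\kappa$.

We now turn to the matching lower bounds.

**Theorem 2.2.** *For all $n\ge1$, $\kappa\ge2$ and $D>0$, there is a pair $(M,x^0)\in\mathcal P_n(\kappa,D)$ such that Algorithm 2.1 with any isotropic errors satisfies*

$$\mathbb ET\ge c\,\varphi_n(\kappa).$$

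**Proof.** For $n=1$, take $M(y)=y/\kappa$ and $x^0=1$; then $T\ge1$. Steps 1 and 2 treat $n\ge3$, and Step 3 treats $n=2$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

*Step 1. We derive a pathwise inequality for $n\ge3$.*

Write $\mathbb R^n=\mathbb C\times\mathbb R^m$ with $m=n-2$. Take $x^0=(1,0)$ and

$$M(p,0)=\{ip/\kappa\}\times\mathbb R^m,\qquad M(p,q)=\emptyset\quad(q\ne0).$$

This operator is monotone and $I+M$ is onto, so it is maximal monotone. It has $S=\{0\}$ and satisfies (1.2). Moreover,

$$F(p,q)=(\chi p,q),\qquad \chi=\frac i{\kappa+i},\qquad |\chi|^2=\operatorname{Re}\chi=\gamma.$$

Write $x^k=(p_k,q_k)$, $\theta^k=(\theta',\theta'')$ and $v^k=(v',v'')$. Thus $v'=\chi(p_k+\sigma_k\theta')$ and $v''=q_k+\sigma_k\theta''$. Put $\Theta_k=0$ if $\sigma_k=0$, and otherwise

$$\Theta_k=\min\Big\{1,\frac{\sqrt\gamma\,|\theta'|}{\|\theta''+q_k/\sigma_k\|}\Big\}.$$

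We claim that, almost surely,

$$|p_{k+1}|^2\ge(1-\gamma)|p_k|^2-4d_k\Theta_k. \tag{2.12}$$

This is clear if $p_k=0$ or $v'=0$. Otherwise $p_{k+1}=p_k-su$, where $u=v'/|v'|$ and $s=d_k|v'|/\|v^k\|$. The unit vector $u_0=\chi p_k/|\chi p_k|$ satisfies $\langle u_0,p_k\rangle=\sqrt\gamma\,|p_k|$. Since $|p_k|\le1$,

$$\begin{aligned}|p_{k+1}|^2&\ge|p_k|^2-2s\sqrt\gamma\,|p_k|+s^2-2s|u-u_0|\\&\ge(1-\gamma)|p_k|^2-2s|u-u_0|.\end{aligned}$$

Furthermore,

$$|u-u_0|\le2\min\Big\{1,\frac{|v'-\chi p_k|}{|v'|}\Big\},\qquad |v'-\chi p_k|=\sqrt\gamma\,\sigma_k|\theta'|.$$

As $\|v^k\|\ge\max\{|v'|,\|v''\|\}$, we get $s|u-u_0|\le2d_k\Theta_k$. This proves (2.12). Iterating it, and using (2.3) with the Cauchy–Schwarz inequality, we find

$$\delta_k^2\ge(1-\gamma)^k-4\Big(\sum_{j<k}\Theta_j^2\Big)^{1/2}. \tag{2.13}$$

*Step 2. We average over the error directions.*

The projection $\theta''$ of a uniform point on the unit sphere of $\mathbb R^{m+2}$ is uniform in the unit ball of $\mathbb R^m$. Hence $\mathbb P(\|\theta''+\xi\|\le t)\le t^m$ for every $\xi\in\mathbb R^m$, and

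$$\mathbb E_k\Theta_k^2\le\int_0^1\min\{1,(\gamma/t)^{m/2}\}\,dt.$$

We use this for $m=1,2$. For $m\ge3$, we use $|\theta'|^2=1-\|\theta''\|^2$ and the rearrangement inequality $\int fg\le\int f^*g^*$ [10, Theorem 3.4]. Here $f,g\ge0$, and the star denotes symmetric decreasing rearrangement. It gives

$$\mathbb E\frac{1-\|\theta''\|^2}{\|\theta''+\xi\|^2}\le\mathbb E\frac{1-\|\theta''\|^2}{\|\theta''\|^2}=\frac m{m-2}-1=\frac2{n-4}.$$

Consequently, $\mathbb E_k\Theta_k^2\le\psi_n$ for every choice of $\sigma_k$, where

$$\psi_3=2\sqrt\gamma,\qquad \psi_4=\gamma\Big(1+\ln\frac1\gamma\Big),\qquad \psi_n=\frac{2\gamma}{n-4}\quad(n\ge5).$$

Note that $(1-\gamma)^\tau=1/4$. Applying (2.13) with $k=\lfloor t\rfloor$ and then Markov's inequality, we obtain

$$\mathbb P(T\le t)\le\frac{16\,t\,\psi_n}{\big((1-\gamma)^t-1/4\big)^2}\qquad(0\le t<\tau). \tag{2.14}$$

For $t=\min\{\tau/2,\,1/(512\psi_n)\}$, the right side is at most $1/2$. Therefore $\mathbb ET\ge t/2\ge c\,\varphi_n(\kappa)$.

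*Step 3. We treat the plane.*

Put $r=1/\kappa$ and $x^0=(1,0)$. Let $M=\partial f$, where $f(p,0)=r|p|$ and $f(p,q)=+\infty$ for $q\ne0$. Then $S=\{0\}$, (1.2) holds, and $F(p,q)=(P_{[-r,r]}(p),q)$.

Write $x^k=(p_k,q_k)$ and $h_k=\sqrt{r|q_k|}$. For a fixed $k$, abbreviate $q=q_k$, $\sigma=\sigma_k$ and $e^k=(e_1,e_2)$. Then

$$v^k=(v_1,q+e_2),\qquad x^k-y^k=(g,q),\qquad |v_1|\le r,\qquad g=v_1-e_1.$$

Put $A=\min\{1,r/|q+e_2|\}$. If $d_k>0$ and $(u_1,u_2)=v^k/\|v^k\|$, then $|u_1|\le A$ and

$$p_{k+1}=p_k-u_1(u_1g+u_2q),\qquad q_{k+1}=u_1^2q-u_1u_2g.$$

Thus, when $d_k>0$,

$$|p_{k+1}-p_k|\le r+A^2|e_1|+A|q|,\qquad h_{k+1}\le Ah_k+r+\sqrt{rA|e_1|}. \tag{2.15}$$

When $d_k=0$, the iterate does not move. We next verify that

$$\mathbb E_k(A^2|e_1|)\le Cr,\qquad \mathbb E_k\sqrt{rA|e_1|}\le Cr,\qquad \mathbb E_k(A|q|)\le Ch_k. \tag{2.16}$$

The first two bounds are trivial for $\sigma=0$. For $\sigma>0$, the variable $t=e_2/\sigma$ has density $\pi^{-1}(1-t^2)^{-1/2}$ on $(-1,1)$, and $|e_1|=\sigma\sqrt{1-t^2}$. The first expectation is therefore at most

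$$\frac1\pi\int_{\mathbb R}\min\{1,r^2/w^2\}\,dw=\frac{4r}\pi.$$

The second is at most

$$\frac r\pi\int_{-1}^1(1-t^2)^{-1/4}|t+q/\sigma|^{-1/2}\,dt\le Cr,$$

by Hölder's inequality with exponents $3$ and $3/2$.

For the third bound, we may assume $q\ne0$. We claim that

$$\mathbb P_k(|q+e_2|\le s)\le C\sqrt{s/|q|}\qquad(s>0).$$

This is trivial for $s\ge|q|/2$. For smaller $s$, the event requires $\sigma\ge|q|/2$ and confines $t$ to an interval of length at most $4s/|q|$. The density of $t$ gives mass at most $C\sqrt l$ to an interval of length $l$, which proves the claim. Hence

$$\mathbb E_kA=\int_0^1\mathbb P_k(|q+e_2|<r/w)\,dw\le C\sqrt{r/|q|},$$

and (2.16) is established.

Suppose that $|q|\ge2r$. The event $\{qe_2\ge0,\ |e_2|\ge|e_1|\}$ has conditional probability at least $1/4$. On it, $A\le1/2$ and

$$\langle v^k,x^k-y^k\rangle=v_1^2-v_1e_1+q^2+qe_2>0,$$

so $d_k>0$. If instead $|q|<2r$, then $h_k\le\sqrt2\,r$. In either case, (2.15) and (2.16) give

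$$\mathbb E_kh_{k+1}\le\tfrac78h_k+Cr,\qquad \mathbb E_k|p_{k+1}-p_k|\le C(r+h_k).$$

Since $h_0=0$, it follows that $\mathbb Eh_k\le Cr$ and $\mathbb E|p_k-1|\le Crk$ for all $k$. The event $T\le k$ implies $|p_k-1|\ge1/2$. Hence $\mathbb P(T\le t)\le Ct/\kappa$ for all $t\ge0$, and so $\mathbb ET\ge c\kappa$. $\square$

In high dimension, the same example also controls the constant. Recall that zero errors guarantee $T\le\lceil\tau\rceil$.

**Theorem 2.3.** *Let $n\ge5$ and $\kappa\ge2$. For the pair constructed in Theorem 2.2, Algorithm 2.1 with any isotropic errors satisfies*

$$\mathbb ET\ge\Big(1-\frac{40}{\sqrt{n-4}}\Big)\tau.$$

**Proof.** Put $B=400/(n-4)$. We may assume $B<1$, since otherwise the bound is trivial. For $t=(1-s)\tau$ with $0<s\le1$, we have

$$(1-\gamma)^t-\frac14=\frac{4^s-1}4\ge\frac s3.$$

Since $\tau\gamma\le\ln4$, inequality (2.14) gives $\mathbb P(T\le t)\le144\,\tau\psi_n/s^2\le B/s^2$. Therefore

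$$\mathbb ET\ge\tau\int_{\sqrt B}^1\Big(1-\frac B{s^2}\Big)ds=\tau(1-\sqrt B)^2\ge\tau(1-2\sqrt B).\qquad\square$$

Finally, when $\kappa$ and $D$ are known, a prescribed sequence of decreasing radii extends Theorem 2.1 to every accuracy. The cost is a doubly logarithmic factor.

**Corollary 2.4.** *Fix $\kappa\ge2$, $D>0$ and $\nu\in(0,1)$, and put $N=2\lceil C_0\varphi_n(\kappa)\rceil$. Run Algorithm 2.1 in stages $j=1,2,\dots$. Stage $j$ consists of $N\lceil\log_2(2j^2/\nu)\rceil$ iterations, with fresh errors as in Theorem 2.1 and $2^{1-j}D$ in place of $D$.*

(i) *For every maximal monotone $M$ on $\mathbb R^n$ with $S\ne\emptyset$ and every $x^0$, each realization of $\{x^k\}$ converges to a solution of (1.1).*

(ii) *If $(M,x^0)\in\mathcal P_n(\kappa,D)$, then with probability at least $1-\nu$ the following holds for all $j\ge1$:*

$$\operatorname{dist}(x^k,S)\le2^{-j}D\qquad\text{whenever } k\ge C\varphi_n(\kappa)\,j\ln(2j/\nu).$$

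**Proof.** Since $e^k\to0$, part (i) is a case of [15, Theorem 2.3]. It can also be seen directly. By (2.2) and (2.3), $F(x^k)\to0$, and $\|x^k-p\|$ is nonincreasing for each $p\in S$. So the sequence has a cluster point in $S$ and converges to it.

For (ii), suppose that stage $j$ starts within $2^{1-j}D$ of $S$. By (2.3), it stays within this distance. By Theorem 2.1 and Markov's inequality, each block of $N$ iterations ends within $2^{-j}D$ of $S$ with conditional probability at least $1/2$. Thus the stage fails to reach this distance with probability at most $\nu/(2j^2)$. These probabilities sum to less than $\nu$, and the first $j$ stages contain at most $Nj\lceil\log_2(2j^2/\nu)\rceil$ iterations. $\square$
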